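\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exms}{Examples}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\BP}{\mathrm{BP}}

\title{Unlabeled points can replace the tuning parameter\\ of the Transductive LASSO and Dantzig Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
The Transductive LASSO and Dantzig Selector of Alquier and Hebiri fit an $\ell_1$-regularized model to labels imputed by a preliminary estimator. We ask whether the unlabeled points can do the regularization by themselves, with every tuning parameter set to zero. Each fit is then an exact interpolation, and the fit to the noisy labels has loss $\sigma^2/\log(p/n)$. For isotropic Gaussian designs, we prove that refitting on $n/2,n/4,\dots$ fresh unlabeled points brings this loss down to the minimax value $2\sigma^2s\log(p/s)/n$, with the sharp constant. We also determine the resources that this requires. We compute the best loss allowed by a budget of $t$ unlabeled points, which is asymptotically minimax exactly when $t\gg n/\log p$. The optimal number of refits is $\log(n/s)/\log\log p$, and the procedure has a phase transition when the ratio of consecutive batch sizes crosses $\log(p/m)$, where $m$ is the current size.
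\end{abstract}

\section{Introduction}

A simple way to use unlabeled observations is to label them with a first estimator and to train a second one on the result. Alquier and Hebiri \cite{AH} developed this idea for the sparse linear model
\begin{equation}\label{model}
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\qquad \|\beta^*\|_0\le s,
\end{equation}
where $X$ is an $n\times p$ matrix, $p>n$ and $\sigma>0$. Their Transductive LASSO and Transductive Dantzig Selector involve two tuning parameters, one for each fit. The guarantees in \cite{AH}, and those proved later for related estimators in \cite{BDGP}, need a penalty that dominates the noise.

Two experimental observations in \cite{AH} suggest that the unlabeled points play another role. The best error depends little on the first tuning parameter, and the gain is largest when the unlabeled points are \emph{few}. This leads to our question. \emph{If all tuning parameters are zero, can the number of unlabeled points take their place, and at what cost?}

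At $\lambda=0$ both estimators reduce to basis pursuit \cite{CDS}, the interpolator of smallest $\ell_1$-norm. For isotropic Gaussian designs its loss $\|\hat\beta-\beta^*\|_2^2$ is equivalent to $\sigma^2/\log(p/n)$ when $\beta^*$ is sparse enough \cite{WDY}; see \cite{MVSS,CL} for earlier lower bounds. This is far from the minimax loss
\[
\psi=\frac{2\sigma^2s\log(p/s)}{n}.
\]
Precisely, if $s/p\to0$ and $s\log(p)/n\to0$, then for each $\epsilon>0$
\[
\inf_{\hat\beta}\ \sup_{\|\beta^*\|_0\le s}\mathbb P\big(\|\hat\beta-\beta^*\|_2^2>(1-\epsilon)\psi\big)\to1,
\]
and the penalized estimator SLOPE matches this bound \cite[Theorems 1.2 and 1.3]{SC}. Known remedies for the overfitting of basis pursuit threshold its output \cite{DeS} or change the norm \cite{DRSY}.

That refitting on imputed labels can regularize is known for Hilbert norms \cite{MFB}. The closest work to ours is that of Wu, Yang and Sun \cite{WYS}, who iterate ridge regression and minimum $\ell_2$-norm interpolation on fresh Gaussian points, with $p$ proportional to $n$. Zeinalpour and Najafi \cite{ZN} study the effect of a small second sample in two-stage minimum norm interpolation. The estimators in these papers are linear in $Y$, and the gains come from the anisotropy of the design. To our knowledge, no polynomial rate has been published for unpenalized $\ell_1$ refitting.

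In this paper we iterate the Transductive Dantzig Selector with $\lambda=0$ on batches of $m_1\ge\dots\ge m_K$ unlabeled points. Under the assumptions of Section~\ref{sec:ass}, we prove the following properties.
\begin{itemize}
\item When the sizes decrease slowly, the procedure acts on $\beta^*$ as soft thresholding at level $\sigma\sqrt{2\log(p/m_K)/n}$. In particular it attains $(1+o(1))\psi$, without knowledge of $\sigma$.
\item The best worst-case loss with $t$ unlabeled points has an explicit equivalent. It is of order $\psi$ if and only if $n/\log p=O(t)$, and equivalent to $\psi$ if and only if $n/\log p=o(t)$.
\item Dividing the size by $\gamma\log(p/m_k)$ at round $k$ gives the minimax rate if $\gamma<1$. If $\gamma>1$, a factor exponential in the number of rounds is lost.
\item When $n/s$ exceeds every power of $\log p$, the least number of rounds that gives the minimax rate is equivalent to $\log(n/s)/\log\log p$.
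\end{itemize}

The proofs compare the whole trajectory with repeated soft thresholding in Gaussian noise. For a single fit with $p$ proportional to $n$, such a description is the state evolution of \cite{DMM,BM,LW}. We need it for $p$ polynomially larger than $n$ and for a growing number of fits, so we derive it from the optimality conditions. Computing a law in this way, one support and sign pattern at a time, is in the spirit of \cite{DT,Zhou}. The resulting scalar chain is then controlled by Lindley's queueing recursion \cite{Lin}.

Section~\ref{sec:def} defines the estimators. Section~\ref{sec:res} states the results, Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains all the proofs.

\section{Definition of the estimators}\label{sec:def}

\subsection{Definitions}

We write $A'$ for the transpose of $A$ and put $\ell=\log p$. Soft thresholding, $\eta_\theta(y)=\mathrm{sign}(y)(|y|-\theta)_+$, acts on vectors coordinatewise.

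Given a matrix $A$ and a preliminary estimator $\widehat{A\beta^*}$ of $A\beta^*$, the Transductive Dantzig Selector \cite[Definition 2.2]{AH} minimizes $\|\beta\|_1$ subject to $\|A'(\widehat{A\beta^*}-A\beta)\|_\infty\le\lambda$. If $A$ has full row rank and $\lambda=0$, it equals $\BP(A,\widehat{A\beta^*})$, where
\[
\BP(A,y)=\arg\min\{\|\beta\|_1:\ A\beta=y\}.
\]
When this minimizer is unique, it is also the limit of the Transductive LASSO as $\lambda\downarrow0$.

\begin{dfn}[The unpenalized transductive estimator]
Let $A_1,\dots,A_K$ be disjoint batches of unlabeled points, where $A_k$ is an $m_k\times p$ matrix. Set
\[
\tb_0=\BP(X,Y),\qquad \tb_k=\BP(A_k,A_k\tb_{k-1}),\quad 1\le k\le K.
\]
We put $m_0=n$ and call $(m_1,\dots,m_K)$ the schedule.
\end{dfn}

\begin{exms}\label{ex}
i) The halving schedule is $m_k=\lfloor m_{k-1}/2\rfloor$. It uses fewer than $n$ unlabeled points.

\noindent ii) The fast schedule with target $m_*$ is $m_k=\max\{\lceil m_{k-1}/q\rceil,m_*\}$, where $q=\ell/\log\ell$. It stops when $m_*$ is reached.
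\end{exms}

\subsection{A discussion on the batches}

In the experiments of \cite{AH}, the matrix $A$ also contains the labeled rows. At $\lambda=0$ these have to be left out, since otherwise every feasible vector would interpolate $Y$ and the estimator would remain $\tb_0$.

We measure the error by $\|\tb_K-\beta^*\|_2^2$, which for an isotropic design is the prediction loss at a new point. The objective of \cite{AH} is $M^{-1}\|Z(\tb_K-\beta^*)\|_2^2$, where $Z$ stacks all the $M$ labeled and unlabeled rows. In the setting below, the two losses are equivalent as soon as $m_K\ell=o(n)$. Indeed $\tb_K-\beta^*$ is $(m_K+s)$-sparse, and the restricted isometry constant of $Z/\sqrt M$ of that order then tends to zero.

\section{Theoretical results}\label{sec:res}

\subsection{Assumptions}\label{sec:ass}

Throughout, the entries of $X,A_1,\dots,A_K$ are independent $\mathcal N(0,1)$ variables, independent of $\varepsilon$. We let $p\to\infty$. The number $\delta\in(0,1)$ is fixed, while $n$, $s$ and the schedule depend on $p$. The \emph{pace} of round $k$ is
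\[
\gamma_k=\frac{m_{k-1}}{m_k\log(p/m_k)}.
\]
\begin{description}
\item[Assumption $H(\delta)$:] $m_K\le\dots\le m_1\le n\le p^{1-\delta}$, \ $1\le K\le\ell^2$, \ $s\ge\ell^3$ and $s\ell=o(m_K)$.
\item[Assumption ${\rm slow}$:] $\max_{2\le k\le K}\gamma_k\to0$.
\end{description}
The condition $s\ell=o(m_K)$ keeps the last batch large enough for noiseless recovery of an $s$-sparse vector. Since $s$ is only an upper bound, sparser vectors are allowed. Assumption slow does not restrict $m_1$, and it holds for both schedules of Examples~\ref{ex}.

``With high probability'' means with probability tending to one. Unless a particular $\beta^*$ is specified, this convergence and all $o(\cdot)$ terms are uniform in $\sigma$ and in $\|\beta^*\|_0\le s$. The constant $C$ depends only on $\delta$, and on $\gamma$ in Theorem~\ref{th:pace}.

\subsection{Main results}

Define $\nu(t)=n/(t\log(p/n))$ and
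\[
\Lambda(t,m)=\sigma\sqrt{\frac2n}\,\max\left\{\sqrt{(1+\nu(t))\log\frac pm},\ \ \sqrt{\log\frac pn}+\sqrt{\nu(t)\log\frac pm}\right\}.
\]
If $\nu(t)\to0$ and $m\le n$, then $\Lambda(t,m)\sim\sigma\sqrt{2\log(p/m)/n}$. The first theorem identifies the penalty that a schedule imitates. Only the first and the last batch sizes matter.

\begin{thm}\label{th:main}
Suppose that Assumptions $H(\delta)$ and ${\rm slow}$ hold, and let $\Lambda=\Lambda(m_1,m_K)$. With high probability,
\[
\big\|\tb_K-\eta_\Lambda(\beta^*)\big\|_2^2\le\Lambda^2\Big(o(s)+\frac{Cm_K}{\ell^2}\Big).
\]
In particular, if $m_K=o(s\ell^2)$, then
\begin{equation}\label{eq:loss}
\|\tb_K-\beta^*\|_2^2=\sum_{j=1}^p\min\{(\beta_j^*)^2,\Lambda^2\}+o(s\Lambda^2).
\end{equation}
If instead $m_K\ge sp^c$ for a fixed $c>0$, and $\nu(m_1)\to0$, then $\|\tb_K-\beta^*\|_2^2\ge p^{-o(1)}\sigma^2m_K/n$.
\end{thm}

The last statement shows that the batches must shrink. If $s\le np^{-c}$, then $\ell^2$ rounds with $n$ fresh points each still leave a loss of at least $\sigma^2p^{-o(1)}$.

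The next theorem gives the value of a budget of $t$ unlabeled points.

\begin{thm}\label{th:budget}
Let $s\ge\ell^3$, $s\ell=o(t)$ and $t\le n\le p^{1-\delta}$.

\noindent i) There is a schedule satisfying $H(\delta)$ and $m_1+\dots+m_K\le t$ for which, with high probability,
\[
\|\tb_K-\beta^*\|_2^2\le(1+o(1))\,s\Lambda^2(t,s).
\]
ii) For every schedule satisfying $H(\delta)$ and $m_1\le t$, there is an $s$-sparse $\beta^*$ for which, with high probability,
\[
\|\tb_K-\beta^*\|_2^2\ge(1-o(1))\,s\Lambda^2(t,s).
\]
\end{thm}

The ratio $s\Lambda^2(t,s)/\psi$ lies between $1+\nu(t)$ and $(1+\sqrt{\nu(t)})^2$. This gives the two conditions on $t$ announced in the introduction.

Assumption slow cannot simply be dropped, because the procedure becomes unstable when the pace exceeds one.

\begin{thm}\label{th:pace}
Suppose that $H(\delta)$ holds, and let $\gamma$ be fixed.

\noindent i) If $\gamma_k\le\gamma<1$ for $1\le k\le K$, then with high probability
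\[
\|\tb_K-\beta^*\|_2^2\le C\psi\Big(1+\frac{m_K}{s\ell^2}\Big).
\]
ii) If $\gamma_k\ge\gamma>1$ for $1\le k\le K$, there is an $s$-sparse $\beta^*$ for which, with high probability,
\[
\|\tb_K-\beta^*\|_2^2\ge C^{-1}\gamma^{K/2}\psi.
\]
\end{thm}

Finally we count the rounds.

\begin{thm}\label{th:rounds}
Under $H(\delta)$, with high probability, $\|\tb_K-\beta^*\|_2^2\ge\sigma^2(C\ell)^{-K-1}$.

Suppose moreover that $K^*=\log(n/s)/\log\log p\to\infty$. Then a loss $O(\psi)$ requires $K\ge(1-o(1))K^*$, and the fast schedule with a suitable target attains $(1+o(1))\psi$ with $K\le(1+o(1))K^*$.
\end{thm}

\subsection{The example of the halving schedule}

By \eqref{eq:loss}, halving attains $(1+o(1))\psi$ when it is stopped anywhere in the range $s\ell\ll m_K\ll s\ell^2$. A negligible validation sample removes the need to know $s$.

\begin{cor}\label{cor}
Set aside $\lceil n/\ell\rceil$ labeled observations. Run the halving schedule from the other ones down to size one, and let $\hat k$ minimize the squared error on the observations set aside. If $n\le p^{1-\delta}$, then for every $s$ with $\ell^3\le s=o(n/\ell)$, with high probability,
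\[
\|\tb_{\hat k}-\beta^*\|_2^2\le(1+o(1))\frac{2\sigma^2s\log(p/s)}{n}.
\]
\end{cor}

This procedure uses neither $\sigma$ nor $s$, and each of its fits has zero training error.

\section{Conclusion}\label{sec:concl}

For the transductive estimators of \cite{AH}, a decreasing sequence of unlabeled batches can replace the penalty at no first-order cost in the worst-case loss. The required number of points, pace and number of rounds all have sharp answers.

These results are asymptotic, with remainders that decay only logarithmically, and they do not show an advantage over a well-tuned LASSO. The lower bounds concern schedules that satisfy $H(\delta)$. The proofs use an isotropic Gaussian design in an essential way. Correlated designs, for which the experiments of \cite{AH} show the largest gains, remain open.

\section{Proofs}\label{sec:proofs}

Assumption $H(\delta)$ is in force and $p$ is large. By scaling we take $\sigma^2=n$. We write $a\sim b$ for $a=(1+o(1))b$, uniformly in the round. The standard Gaussian density is $\varphi$ (or $\varphi_m$ in dimension $m$), and its tail is $\bPhi$. We use three standard facts, each valid with probability at least $1-2e^{-x}$ for $x\ge1$.
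\begin{itemize}
\item[(F1)] The singular values of an $m\times d$ standard Gaussian matrix, $m\le d$, are within $\sqrt m+\sqrt{2x}$ of $\sqrt d$ \cite{DaS}.
\item[(F2)] A nonnegative $L$-Lipschitz function $f$ of a standard Gaussian vector is within $CL\sqrt x$ of $(\mathbb Ef^2)^{1/2}$.
\item[(F3)] A sum $\Sigma$ of independent variables with values in $[0,L^2]$ satisfies $|\sqrt\Sigma-\sqrt{\mathbb E\Sigma}|\le CL\sqrt x$, by Bernstein's inequality.
\end{itemize}

\subsection{Comparison with soft thresholding}

\begin{lem}\label{lem:step}
Let $\ell^4\le m\le p^{1-\delta}$, $b\in\R^p$ and $\varsigma\ge0$, with $\varsigma>0$ or $\|b\|_0\ge m$. Let $\bar A$ be an $m\times(p+1)$ standard Gaussian matrix, $A$ its first $p$ columns, $\bar b=(b,\varsigma)$ and $\hat b=\BP(A,\bar A\bar b)$. On an enlarged probability space, there are random variables $\alpha,\tau$ and an event $G$ of probability at least $1-1/p$ with the following properties.

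\noindent a) On $G$, we have $\|\hat b\|_0=m$ and $\big|\varsigma^2+\|\hat b-b\|_2^2-m\tau^2\big|\le\ell^{-1/4}m\tau^2$.

\noindent b) On $G$, we have $1/2\le\alpha\le p$, and $\tau$ and each nonzero $|\hat b_j|$ are within a factor $e^{2p}$ of some nonzero $|\bar b_i|$.

\noindent c) For every measurable $F\ge0$, with $g$ standard Gaussian in $\R^p$,
\[
\mathbb E\big[F(\hat b,\alpha,\tau)\mathbf 1_G\big]\le p^6\int_0^\infty\!\!\int_0^\infty\mathbb E\,F\big(\eta_{\alpha\tau}(b+\tau g),\alpha,\tau\big)\,\frac{d\alpha}\alpha\frac{d\tau}\tau .
\]
\end{lem}

\begin{proof}
\emph{Optimality conditions.} Almost surely, any $m$ columns of $A$ are independent, and $\bar A\bar b$ is not in the span of any $m-1$ of them. An extreme minimizer therefore has a support $J$ of size exactly $m$. Let $z\in\{\pm1\}^J$ be its signs and $w=(A_J')^{-1}z$. Optimality is equivalent to $\|A'w\|_\infty\le1$. Off $J$ these inequalities are almost surely strict, so the minimizer is unique. Take an independent $\chi>0$ with $\chi^2$ chi-squared on $m+1$ degrees of freedom, and set
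\[
\alpha=1/\|w\|_2,\qquad \tau=\big(\varsigma^2+\|\hat b-b\|_2^2\big)^{1/2}/\chi .
\]

For any $J\subset\{1,\dots,p\}$ of size $m$, let $J^c$ be its complement in $\{1,\dots,p+1\}$ and let $\rho=\|\bar b_{J^c}\|_2$. We can have $\rho=0$ only if $\varsigma=0$ and $J$ is the support of $b$. For that $J$ and the signs of $b$, (F1) gives $\|w\|_2\ge1/3$ except with probability $2e^{-m/2}$. The other columns are independent of $w$, so this $J$ is selected with probability at most $2e^{-m/2}+(1-2\bPhi(3))^{p-m}$. When $\rho>0$, put
\[
\omega=\bar b_{J^c}/\rho,\qquad \zeta=\bar A_{J^c}\omega,\qquad v=A_J^{-1}\zeta .
\]
The pair $(J,z)$ is selected if and only if $b_J+\rho v$ has signs $z$ and $\|A'w\|_\infty\le1$. In that case $\hat b_J=b_J+\rho v$ and $\tau=\rho(1+\|v\|_2^2)^{1/2}/\chi$.

\emph{The event $G$.} Let $G$ be the event on which:
\begin{itemize}
\item the selected $J$ has $\rho>0$, and $|\chi^2/m-1|\le\ell^{-1/4}$;
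\item the singular values of $A$ and $\bar A$ lie in $[\sqrt p/2,2\sqrt p]$;
\item for all $J$ with $\rho>0$ and all $j\in J$, we have $|v_j|\le e^p$ and $|b_j+\rho v_j|\ge e^{-p}\rho$.
\end{itemize}
The vector $(v,-1)$ spans the kernel of the Gaussian matrix $[A_J,\zeta]$, which is a uniformly distributed line. Each $v_j$ is thus standard Cauchy, and the third condition fails with probability at most $2^{p+1}pe^{-p}$. Hence $\mathbb P(G)\ge1-1/p$, and a) holds.

On $G$, the inequalities $1\le\|A'w\|_2\le\sqrt p$ give $1/2\le\alpha\le2\sqrt p$. The number $\rho$ is within a factor $p$ of a nonzero $|\bar b_i|$, and $\rho/p\le\tau\le pe^p\rho$. For $j\in J$, either $|b_j|\ge2e^p\rho$ and $|\hat b_j|$ is within a factor $2$ of $|b_j|$, or $e^{-p}\rho\le|\hat b_j|\le3e^p\rho$. This proves b).

\emph{The density.} Fix $(J,z)$ with $\rho>0$. Define $w$, $\alpha$ and $\tau=\rho(1+\|v\|_2^2)^{1/2}/\chi$ from this pair, whether or not it is selected. Put
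\[
r=\rho/\tau,\qquad x=rv,\qquad a=z'v=w'\zeta,\qquad R=\sqrt{m+a^2},\qquad \xi=\alpha a .
\]
The vector $(x,-r)$ has length $\chi$ and spans the kernel of $[A_J,\zeta]$. So $x$ is standard Gaussian, $r$ is half-normal, and they are independent. Given the kernel, $[A_J,\zeta]$ is a square standard Gaussian matrix on its orthogonal complement. Its transpose maps $w$ to the fixed vector $(z,a)$, of norm $R$. Thus $R\alpha$ is conditionally distributed as the distance from one column of such a matrix to the span of the others, which is half-normal. With respect to $dx\,\frac{d\alpha}\alpha\frac{d\tau}\tau$, the density of $(x,\alpha,\tau)$ is therefore
\begin{equation}\label{eq:dens}
4rR\alpha\,\varphi(r)\varphi(R\alpha)\varphi_m(x)=\frac{4rR\alpha}{\sqrt{2\pi}}\,\varphi_m(x+\alpha z)\,\varphi(\xi-r).
\end{equation}
The equality holds because $z'x=ra$, so that $\|x+\alpha z\|_2^2+(\xi-r)^2=\|x\|_2^2+R^2\alpha^2+r^2$.

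Next, $\alpha\bar A_{J^c}'w=\xi\omega+g^\perp$, where $g^\perp$ is standard Gaussian on $\omega^\perp$ and independent of $(x,\alpha,\tau)$. Let $Q=[-\alpha,\alpha]^{p-m}\times\R$ and $f(y)=\mathbb P(y\omega+g^\perp\in Q)$. The conditional probability of $\|A'w\|_\infty\le1$ is $f(\xi)$. On the other hand,
\[
\Pi:=\int\varphi(y-r)f(y)\,dy
\]
is the probability that $\eta_{\alpha\tau}(b+\tau g)$ vanishes off $J$.

If $(J,z)$ is selected and $G$ holds, then $r\le\chi\le p$, $|\xi|\le\|\zeta\|_2\le p$ and $1/2\le\alpha\le p$. In particular $rR\alpha\le p^3$. Let $c=1-p^{-2}$ and $y=c\xi+(1-c)y_0$ with $|y_0|\le1/2$. As $Q$ is convex and contains $y_0\omega$,
\[
\{u\in\omega^\perp:y\omega+u\in Q\}\supset c\,\{u\in\omega^\perp:\xi\omega+u\in Q\}.
\]
Hence $f(y)\ge c^pf(\xi)\ge f(\xi)/2$. Also $|y-\xi|\le2/p$, so $\varphi(y-r)\ge e^{-5}\varphi(\xi-r)$. These $y$ fill an interval of length $p^{-2}$, which gives $\varphi(\xi-r)f(\xi)\le2e^5p^2\Pi$.

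By \eqref{eq:dens}, the contribution of $(J,z)$ to the left side of c) is at most
\[
p^6\iiint F\big((b_J+\tau x,0),\alpha,\tau\big)\,\mathbf 1\{\mathrm{sign}(b_J+\tau x)=z\}\,\varphi_m(x+\alpha z)\,\Pi\;dx\,\frac{d\alpha}\alpha\frac{d\tau}\tau .
\]
After the substitution $g_J=x+\alpha z$, this is the part of the right side of c) on which $\eta_{\alpha\tau}(b+\tau g)$ has support $J$ and signs $z$. Summing over $(J,z)$ proves c).
\end{proof}

Given positive parameters $(\alpha_k,\tau_k)_{0\le k\le K}$, put
\[
\theta_k=\alpha_k\tau_k,\quad h_k=\frac{\tau_k}{\alpha_k},\quad \Theta_{i,k}=\sum_{r=i}^k\theta_r,\quad V_{i,k}=\sum_{r=i}^k\tau_r^2,\quad \Theta=\Theta_{0,K},\quad V=V_{0,K}.
\]
With independent standard Gaussian variables $g_k$, define
\[
N_{-1}=0,\qquad N_k=\eta_{\theta_k}(N_{k-1}+\tau_kg_k),\qquad d_k(y)=\bE\big(\eta_{\theta_k}(y+\tau_kg_k)-y\big)^2 .
\]
The symbols $\bP$ and $\bE$ always refer to the $g_k$ alone, with the parameters frozen. The risk of soft thresholding satisfies \cite{DJ}
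\begin{equation}\label{eq:dj}
d_k(y)\le\min\{d_k(0)+y^2,\ \theta_k^2+\tau_k^2\}.
\end{equation}
Let $S$ be a set of size $s$ that contains the support of $\beta^*$. Set $\sigma_0^2=n$ and $\sigma_k=0$ for $k\ge1$.

\begin{lem}\label{lem:transfer}
There are random parameters $(\alpha_k,\tau_k)$ such that, with high probability, for all $0\le k\le K$,
\begin{gather}
p\,\bP(N_k\ne0)\sim m_k,\label{E1}\\
\Big|\big(\sigma_k^2+p\,\bE d_k(N_{k-1})\big)^{1/2}-\tau_k\sqrt{m_k}\Big|\le o(\tau_k\sqrt{m_k})+C\theta_k\sqrt s,\label{E2}\\
\Big|\|(\tb_K)_{S^c}\|_2-\big((p-s)\bE N_K^2\big)^{1/2}\Big|\le C\sqrt{sV},\label{E3}\\
\big\|(\tb_K-\eta_\Theta(\beta^*))_S\big\|_2\le C\sqrt s\,(\tau_0+\dots+\tau_K).\label{E4}
\end{gather}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:step} at each round, conditionally on the past, with $b=\tb_{k-1}$ and $\varsigma=\sigma_k$, where $\tb_{-1}=\beta^*$. All the events $G$ hold except with probability $(K+1)/p$. By b), the parameters then lie in a deterministic set $\mathcal P$: each $\alpha_k$ is in $[1/2,p]$, and each $\tau_k$ is within a factor $e^{2p(K+1)}$ of $\sigma$ or of a nonzero $|\beta_j^*|$. The mass of $\mathcal P$ under $\prod_k d\alpha_k\,d\tau_k/(\alpha_k\tau_k)$ is at most $p^{3(K+1)}$.

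For fixed parameters, let $B_{-1}=\beta^*$ and $B_k=\eta_{\theta_k}(B_{k-1}+\tau_k\mathbf g_k)$, with independent standard Gaussian vectors $\mathbf g_k$. Use c) from the last round down to the first. For every measurable set $\mathcal B$ of trajectories and parameters, we obtain
\begin{equation}\label{eq:transfer}
\mathbb P\big((\tb_k,\alpha_k,\tau_k)_k\in\mathcal B\big)\le\frac{K+1}p+p^{9(K+1)}\sup_{\mathcal P}\bP\big((B_k,\alpha_k,\tau_k)_k\in\mathcal B\big).
\end{equation}

Fix parameters in $\mathcal P$, and use (F2) and (F3) with $x=20s\ge20K\ell$. The coordinates of $(B_k)$ outside $S$ are independent copies of $(N_k)$. So (F3) gives
\[
\Big|\|(B_k)_{S^c}\|_0^{1/2}-\big((p-s)\bP(N_k\ne0)\big)^{1/2}\Big|\le C\sqrt s .
\]
Given $B_{k-1}$, the norm $\|B_k-B_{k-1}\|_2$ is $\tau_k$-Lipschitz in $\mathbf g_k$, with mean square $\sum_jd_k(B_{k-1,j})$. The terms of this sum are independent, and at most $5\theta_k^2$ by \eqref{eq:dj}. Thus (F2) and (F3) give
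\[
\Big|\|B_k-B_{k-1}\|_2-\big((p-s)\bE d_k(N_{k-1})\big)^{1/2}\Big|\le C\theta_k\sqrt s .
\]
The vector $B_K$ is $\sqrt V$-Lipschitz in $(\mathbf g_0,\dots,\mathbf g_K)$, which gives \eqref{E3} for $B_K$. Since $\eta_\theta$ is $1$-Lipschitz and $\eta_\theta\circ\eta_{\theta'}=\eta_{\theta+\theta'}$,
\[
\|(B_K-\eta_\Theta(\beta^*))_S\|_2\le\sum_k\tau_k\|(\mathbf g_k)_S\|_2,
\]
which gives \eqref{E4} for $B_K$.

All these bounds hold together except with probability $CKp^{-20K}$. By \eqref{eq:transfer}, they hold with high probability for $(\tb_k)$ and its random parameters. Together with Lemma~\ref{lem:step}~a), the first two give \eqref{E1} and \eqref{E2}.
\end{proof}

\subsection{Study of the scalar chain}

From now on we work on the event of Lemma~\ref{lem:transfer}. The next two lemmas are deterministic consequences of \eqref{E1} and \eqref{E2}. We will use the identity
\begin{equation}\label{eq:med}
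\eta_\theta(y+\tau g)-y=\mathrm{median}\{\tau g-\theta,\ -y,\ \tau g+\theta\}.
\end{equation}

\begin{lem}\label{lem:alpha}
For every $k$, we have $2p\bPhi(\alpha_k)\sim m_k$, and hence $\alpha_k^2\sim2\log(p/m_k)$. Moreover
\begin{equation}\label{eq:bal}
m_k\tau_k^2\sim\sigma_k^2+p\,\bE d_k(N_{k-1}),\qquad p\,d_k(0)=o(m_k\tau_k^2),\qquad \tau_0\sim1 .
\end{equation}
\end{lem}

\begin{proof}
For every $y$, the variable $|y+\tau g|$ stochastically dominates $|\tau g|$. So $2\bPhi(\alpha_k)\le\bP(N_k\ne0)$, and \eqref{E1} gives $\alpha_k^2\ge\delta\ell$.

Let $a=\delta/16$. If $|y|\ge a\theta_k$, then $d_k(y)\ge a^2\theta_k^2/2$, as is seen from \eqref{eq:med} on the event that $g_k$ and $y$ have opposite signs. By \eqref{E2},
\[
p\,\bP(|N_{k-1}|\ge a\theta_k)\le C(m_k/\alpha_k^2+s)=o(m_k).
\]
Splitting according to the value of $N_{k-1}$, we get
\[
\bP(N_k\ne0)\le2\bPhi(\alpha_k)+2\,\bP(N_{k-1}\ne0)\,\bPhi((1-a)\alpha_k)+o(m_k/p).
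\]
With \eqref{E1}, this first gives $\bPhi((1-a)\alpha_k)\ge1/p$, so $\alpha_k^2\le8\ell$. Then
\[
\bPhi((1-a)\alpha_k)\le Ce^{a\alpha_k^2}\bPhi(\alpha_k)\le Cp^{\delta/2}\bPhi(\alpha_k),
\]
while $\bP(N_{k-1}\ne0)\le2p^{-\delta}$. The middle term is therefore negligible, and $2p\bPhi(\alpha_k)\sim m_k$.

Now $s\theta_k^2\le8s\ell\tau_k^2=o(m_k\tau_k^2)$, so \eqref{E2} becomes the first relation in \eqref{eq:bal}. The bound $\bPhi(\alpha+y)\le e^{-\alpha y}\bPhi(\alpha)$ gives $d_k(0)\le4\bPhi(\alpha_k)\tau_k^2/\alpha_k^2$, which proves the second. The third follows from these two at $k=0$.
\end{proof}

Put $\bar\alpha=\sqrt{2\log(p\ell^4/m_K)}$. Then $\bar\alpha^2\sim2\log(p/m_K)$. Since $e^{-\alpha_k^2/2}\ge2\bPhi(\alpha_k)\ge m_K/(2p)$, we have $\alpha_k^2\le\bar\alpha^2\le2\ell$. In particular $\theta_k\le2\ell h_k$.

The number $h_k$ is the typical size of the false coefficients created at round $k$. The next lemma, which is the main step, shows that this size is inherited from an earlier round whose false coefficients have not yet been thresholded away.

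\begin{lem}\label{lem:rec}
For each $1\le k\le K$, there are indices $i(k)\le\pi(k)\le k-1$ such that
\begin{gather}
(1-o(1))\,\gamma_kh_{k-1}^2\le h_k^2\le(1+o(1))\,\gamma_kh_{\pi(k)}^2,\label{R1}\\
\Theta_{i(k),k-1}\le\min\Big\{\bar\alpha\sqrt{V_{i(k),k-1}},\ 2\ell h_{\pi(k)}\Big\}.\label{R2}
\end{gather}
Moreover $p\,\bE N_K^2\le3m_K\max_kh_k^2$.
\end{lem}

\begin{proof}
\emph{Lower bound.} Using \eqref{eq:med} on the event $|g_k|\le\alpha_k/2$, we get $d_k(y)\ge(1-o(1))\min\{y^2,\theta_k^2/4\}$. The variable $|N_{k-1}|$ stochastically dominates $\tau_{k-1}(|g|-\alpha_{k-1})_+$. The latter is positive with probability $\sim m_{k-1}/p$. Conditionally on that, it equals $h_{k-1}\mathcal E$, where the law of $\mathcal E$ tends to the standard exponential law. With $u=\theta_k/(2h_{k-1})$, relation \eqref{eq:bal} gives
\[
m_k\tau_k^2\ge(1-o(1))\,m_{k-1}h_{k-1}^2\,\bE\min\{\mathcal E^2,u^2\}.
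\]
Dividing by $m_{k-1}\theta_k^2/4$ shows that $\bE\min\{\mathcal E^2/u^2,1\}\le5/\alpha_k^2\to0$. Hence $u\to\infty$, and $m_k\tau_k^2\ge(2-o(1))m_{k-1}h_{k-1}^2$. Division by $m_k\alpha_k^2$ gives the left side of \eqref{R1}.

\emph{Reflected walks.} Let $U_{j,r}=\sum_{l=j}^r(\tau_lg_l-\theta_l)$. Define
\[
W^i_{i-1}=0,\qquad W^i_r=(W^i_{r-1}+\tau_rg_r-\theta_r)_+=\max\{0,U_{i,r},\dots,U_{r,r}\}.
\]
Since $\eta_\theta(y)\le(y-\theta)_+$, we have $N_r\le W^0_r$. We claim that, for $i\le r$,
\begin{equation}\label{eq:W}
2p\,\bE(W^i_r)^2\le(2+o(1))\,m_r\max_{i\le l\le r}h_l^2 .
\end{equation}

First, let $D_j$ be the event that $U_{j,l}>0$ for all $j\le l\le r$. By considering the last zero of $W^0$, we see that $\{W^0_r>0\}\subset\bigcup_{j\le r}D_j$. On $D_j\cap\{N_{j-1}=0\}$ we have $N_l=U_{j,l}>0$ for $j\le l\le r$. These events are thus disjoint and contained in $\{N_r>0\}$. By independence and \eqref{E1}, their probabilities are $(1-o(1))\bP(D_j)$. As $N_r$ is symmetric,
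\begin{equation}\label{eq:Wpos}
\bP(W^i_r>0)\le\bP(W^0_r>0)\le(1+o(1))\frac{m_r}{2p}\le p^{-\delta}.
\end{equation}

Second, let $\kappa=(1-p^{-\delta})/\max_{i\le l\le r}h_l$. Let $f_l$ and $\bar F_l$ be the density and the tail function of $W^i_l$ on $(0,\infty)$. We show by induction that $f_l\ge\kappa\bar F_l$ for $i-1\le l\le r$. Both vanish for $l=i-1$. If $\phi_l$ is the $\mathcal N(0,\tau_l^2)$ density, then for $y>0$
\begin{align*}
f_l(y)&=\bP(W^i_{l-1}=0)\,\phi_l(y+\theta_l)+\int_0^\infty\phi_l(y+\theta_l-x)f_{l-1}(x)\,dx,\\
\bar F_l(y)&=\bPhi\Big(\frac{y+\theta_l}{\tau_l}\Big)+\int_0^\infty\phi_l(y+\theta_l-x)\bar F_{l-1}(x)\,dx .
\end{align*}
Mills' inequality gives $\phi_l(y+\theta_l)\ge h_l^{-1}\bPhi((y+\theta_l)/\tau_l)$. With \eqref{eq:Wpos}, this compares the first terms, and the induction hypothesis compares the integrals. Consequently $\bar F_r(y)\le\bP(W^i_r>0)e^{-\kappa y}$. Integrating and using \eqref{eq:Wpos} proves \eqref{eq:W}. The case $i=0$, $r=K$ gives the bound on $\bE N_K^2$.

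\emph{Upper bound.} Let $i=i(k)$ be the smallest index such that $\Theta_{i,k-1}\le\bar\alpha\sqrt{V_{i,k-1}}$. It exists because $k-1$ has this property. Let $\pi(k)$ maximize $h_l$ over $i\le l\le k-1$. Since $\tau_l^2=h_l\theta_l$, we have $V_{i,k-1}\le h_{\pi(k)}\Theta_{i,k-1}$, and \eqref{R2} follows.

For $j<i$, minimality gives $\bP(U_{j,k-1}>0)\le\bPhi(\bar\alpha)\le m_K/(p\ell^4)$. As $K\le\ell^2$, we get $\bP(W^0_{k-1}\ne W^i_{k-1})\le m_K/(p\ell^2)$. By \eqref{eq:dj} and the symmetry of $N_{k-1}$,
\[
p\,\bE d_k(N_{k-1})\le p\,d_k(0)+2p\,\bE(W^i_{k-1})^2+2(\theta_k^2+\tau_k^2)\frac{m_K}{\ell^2}.
\]
The first and last terms are $o(m_k\tau_k^2)$. So \eqref{eq:bal} and \eqref{eq:W} give $m_k\tau_k^2\le(2+o(1))m_{k-1}h_{\pi(k)}^2$, which is the right side of \eqref{R1}.
\end{proof}

\subsection{Proofs of Theorems \ref{th:main}, \ref{th:budget} and \ref{th:pace}}

Write $\nu=\nu(m_1)$, $\Lambda=\Lambda(m_1,m_K)$ and $h=\max\{h_0,h_1\}$. We begin with three facts that hold for every schedule satisfying $H(\delta)$.

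First, $\pi(1)=0$, so \eqref{R1} gives $h_1^2\sim\gamma_1h_0^2$. With Lemma~\ref{lem:alpha},
\begin{equation}\label{eq:first}
\tau_0\sim1,\qquad \tau_1^2\sim\nu,\qquad \theta_0^2\sim2\log(p/n),\qquad \Lambda\asymp\ell h\asymp\sqrt{(1+\nu)\ell}.
\end{equation}

Second, $\eta_\theta(y)\ge y-\theta$ implies $N_K\ge N_{i-1}+U_{i,K}$. The two terms are independent and $\bP(N_{i-1}\ge0)\ge1/2$. Hence
\begin{equation}\label{eq:tail}
\bP\big(N_K>y\sqrt{V_{i,K}}\big)\ge\tfrac12\,\bPhi\big(\Theta_{i,K}/\sqrt{V_{i,K}}+y\big),\qquad y\ge0 .
\end{equation}
For $y=0$, \eqref{E1} yields $\Theta_{i,K}^2\ge(2-o(1))V_{i,K}\log(p/m_K)$. The cases $i=0$ and $i=1$ give
\begin{equation}\label{eq:low}
\Theta\ge(1-o(1))\Lambda .
\end{equation}

Third, \eqref{R1} gives $h_k\le p^{k/2}$, so that $\Theta\le p^K$. Also $\sum_k\tau_k\le C\Theta/\sqrt\ell$. By \eqref{E4},
\begin{equation}\label{eq:big}
\|\tb_K-\beta^*\|_2^2\ge(1-o(1))s\Theta^2\qquad\text{if $\beta^*$ has $s$ entries equal to $p^K$.}
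\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
For later use, suppose at first only that $\max_{k\ge2}\gamma_k$ stays below a constant smaller than one. By \eqref{R1} there is an $\epsilon$, bounded away from one, such that $h_k\le\epsilon h_{\pi(k)}$ for $k\ge2$. Under Assumption slow we can take $\epsilon\to0$. By induction, $h_k\le\epsilon h$ for all $k\ge2$.

Let $K\ge2$. Apply $\pi$ repeatedly, starting from $K$, until $\{0,1\}$ is reached. This gives
\[
K=k_d>\dots>k_1>k_0,\qquad k_{j-1}=\pi(k_j),\qquad k_1\ge2>k_0,\qquad h_{k_j}\le\epsilon^jh .
\]
By \eqref{R2}, $\Theta_{k_j,k_{j+1}-1}\le2\ell h_{k_j}$ for $j<d$, and we know that $\theta_K\le2\ell h_K$. Summing over $j\ge1$,
\begin{equation}\label{eq:geo}
\Theta_{k_1,K}\le2\ell h\,\frac\epsilon{1-\epsilon}.
\end{equation}
The index $i=i(k_1)$ is $0$ or $1$, and \eqref{R2} gives
\begin{equation}\label{eq:head}
\Theta_{i,k_1-1}\le\min\big\{\bar\alpha\sqrt{V_{i,K}},\ 2\ell h\big\}.
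\end{equation}
Since $\theta_0\le2\ell h$, we conclude that $\Theta\le C\ell h$. This also holds for $K=1$. Therefore $\sqrt V\le\sum_k\tau_k\le C\sqrt\ell\,h$. Now \eqref{E3}, \eqref{E4} and the last part of Lemma~\ref{lem:rec} give
\begin{equation}\label{eq:rate}
\Theta\le C\Lambda,\qquad \|\tb_K-\eta_\Theta(\beta^*)\|_2^2\le Ch^2(m_K+s\ell)\le C\Lambda^2m_K/\ell^2 .
\end{equation}

Now let $\epsilon\to0$. Then $V_{2,K}\le\epsilon h\Theta=o(1+\nu)$. By \eqref{eq:first}, \eqref{eq:geo} and \eqref{eq:head},
\[
\Theta\le\max\Big\{\bar\alpha\sqrt{\tau_0^2+\tau_1^2},\ \theta_0+\bar\alpha\tau_1\Big\}+o(\Lambda)=(1+o(1))\Lambda .
\]
For $K=1$ the same bound follows from $\alpha_1\le\bar\alpha$. With \eqref{eq:low} we obtain $\Theta\sim\Lambda$, so that $\|\eta_\Theta(\beta^*)-\eta_\Lambda(\beta^*)\|_2^2=o(s\Lambda^2)$. Together with \eqref{eq:rate}, this proves the first statement. Equation \eqref{eq:loss} follows because $|\eta_\Lambda(y)-y|=\min\{|y|,\Lambda\}$.

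Finally, if $\nu\to0$, then $V\sim1$ and $\Theta^2\sim2\log(p/m_K)$. Inequality \eqref{eq:tail} with $i=0$ and $y=1$ gives $p\,\bE N_K^2\ge m_Kp^{-o(1)}$. When $m_K\ge sp^c$, the error term in \eqref{E3} is negligible, which proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:budget}]
i) Choose $m_*$ with $s\ell=o(m_*)$ and $m_*=o(\min\{t,s\ell^2\})$. Let $q=\ell/\log\ell$ and $m_1=\lfloor t-2t/q-2m_*\rfloor$, and continue with the fast schedule. There are at most $\ell$ later batches, and they contain at most $2t/q+2m_*$ points in total. Both assumptions hold and $\Lambda(m_1,m_*)\sim\Lambda(t,s)$. So \eqref{eq:loss} gives the result.

ii) Take $\beta^*$ as in \eqref{eq:big}. As $\Lambda(t,s)\le\Lambda(m_1,s)$, we may suppose that $t=m_1$. Fix $\epsilon\in(0,1)$ and put $z=(1-\epsilon)\sqrt{2\log(p/s)}$. Let $I=\{0,1\}$ if $\nu\ge1/\ell$, and $I=\{0\}$ otherwise. By \eqref{eq:first}, $V_{i,K}\ge V/(3\ell)$ for $i\in I$.

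Suppose that $\Theta_{i,K}\le z\sqrt{V_{i,K}}$ for some $i\in I$. Then \eqref{eq:tail} with $y=1$ gives
\[
p\,\bE N_K^2\ge\frac{V}{6\ell}\,p\,\bPhi(z+1)\ge sVp^{\epsilon\delta/2}.
\]
By \eqref{E3}, the loss is at least $sVp^{\epsilon\delta/2}/2$. This exceeds $s\Lambda^2(t,s)$, because $\Lambda^2(t,s)\le C(1+\nu)\ell\le CV\ell$.

Otherwise $\Theta\ge z\sqrt{\tau_0^2+\tau_1^2}$, and also $\Theta\ge\theta_0+z\tau_1$ if $1\in I$. If $1\notin I$, then $\Lambda^2(t,s)\sim2\log(p/s)$. In both cases $\Theta\ge(1-\epsilon-o(1))\Lambda(t,s)$, and \eqref{eq:big} applies. Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pace}]
In case i), $\nu\le\gamma_1/\delta\le1/\delta$, so $s\Lambda^2\asymp\psi$. The claim follows from \eqref{eq:rate} and $\|\eta_\Theta(\beta^*)-\beta^*\|_2^2\le s\Theta^2$.

In case ii), \eqref{R1} gives $h_k^2\ge\sqrt\gamma\,h_{k-1}^2$ for all $k\ge1$. Hence $\Theta^2\ge\alpha_K^4h_K^2\ge C^{-1}\gamma^{K/2}\ell$, and we conclude by \eqref{eq:big}.
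\end{proof}

\subsection{Proofs of Theorem \ref{th:rounds} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th:rounds}]
We iterate the argument used for sparse interpolators in \cite{MVSS,CL}. The vector $u_k=\tb_k-\beta^*$ has at most $2m_k$ nonzero entries. By (F1) and a union bound over supports, with high probability $\|A_ku_k\|_2^2\le Cm_k\ell\|u_k\|_2^2$ for all $k$, where $A_0=X$.

For $k\ge1$ we have $A_ku_k=A_ku_{k-1}$, and $A_k$ is independent of $u_{k-1}$. So with high probability $\|A_ku_k\|_2^2\ge m_k\|u_{k-1}\|_2^2/2$ for all $k\ge1$. Likewise $\|Xu_0\|_2^2=\|\varepsilon\|_2^2\ge n\sigma^2/2$. Combining these inequalities gives $\|u_K\|_2^2\ge\sigma^2(C\ell)^{-K-1}$. A loss $O(\psi)$ therefore requires $(K+1)\log(C\ell)\ge\log(n/s)-O(\log\ell)$.

Conversely, take the fast schedule with $s\ell=o(m_*)$ and $m_*=o(\min\{n,s\ell^2\})$. It has $\nu(m_1)\to0$ and $K\le2+\log(n/s)/\log q\sim K^*$. By \eqref{eq:loss}, its loss is at most $(1+o(1))\psi$.
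\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The training sample has size $\sim n$. Some deterministic round $K\ge1$ satisfies $s\ell\ll m_K\ll s\ell^2$. Put $e_k=\|\tb_k-\beta^*\|_2$. By \eqref{eq:loss}, $e_K^2\le(1+o(1))\psi$.

Let $n_v=\lceil n/\ell\rceil\ge\ell^3$, and let $\varepsilon_v$ be the noise of the validation sample. Conditionally on the candidates and on $\varepsilon_v$, the mean squared validation error of $\tb_k$ equals
\[
\frac1{n_v}\Big(\|\varepsilon_v\|_2^2+e_k^2\|\zeta_k\|_2^2+2e_k\,\zeta_k'\varepsilon_v\Big),
\]
where $\zeta_k$ is standard Gaussian in $\R^{n_v}$. There are at most $2\ell$ candidates. With high probability, simultaneously for all of them, this quantity is
\[
\frac{\|\varepsilon_v\|_2^2}{n_v}+(1+o(1))e_k^2+O\Big(\frac{\sigma\ell}{\sqrt n}\,e_k\Big).
\]
As $\sigma\ell/\sqrt n=o(\sqrt\psi)$, comparing $\hat k$ with $K$ gives $e_{\hat k}^2\le(1+o(1))\psi$.
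\end{proof}

\end{document}
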